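\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The initial rise of the information in a neuronal population code, from one and two neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Prete and Treves used replicas to evaluate the information that $N$ noisy neurons carry about a stimulus with a continuous and a discrete dimension. For large noise they found the terms linear and quadratic in $N$, and showed that thresholding the gaussian rates at zero multiplies the expansion parameter by $1/2+1/\pi$. Here we give a short proof of these results, with error bounds uniform in $N$. The chain rule writes the population information exactly in terms of single neurons and pairs. One Taylor estimate evaluates both kinds of term, and Pinsker's inequality bounds the effect of the other neurons on a pair. The noise distribution enters through a single number, its Fisher information, so the thresholded model needs no new expansion. We also recover the information about the continuous dimension alone and the limit of large populations.
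\end{abstract}

\section*{Introduction}

Recordings usually involve few neurons, so models of population coding are often compared with data through the initial rise of the mutual information with the population size $N$. Samengo and Treves \cite{ST} studied this rise for discrete stimuli. Del Prete and Treves \cite{DT} extended the analysis to movements with a continuous direction and a discrete type. Their main result is the quadratic approximation to the information at large noise, both for gaussian rates and for rates thresholded at zero (the \emph{tg} model). Their derivation continues the number of replicas to zero and enumerates terms with up to four replicas. In the \emph{tg} model it also cancels two divergent entropies.

Del Prete \cite{DP} later avoided replicas by formally expanding the logarithm of the $N$-neuron response distribution. The computation of the gaussian quadratic term is omitted there, and the \emph{tg} model is treated separately, through a sum over the number of silent cells. For additive gaussian noise, rigorous expansions follow from the work of Prelov and Verd\'u \cite{PV}, or from the formulas for the derivatives of the information \cite{GSV,PP}. These do not apply to thresholded rates. Other kinds of noise have been treated by higher-order expansions for smooth noise densities \cite{PM}, and by comparison with a gaussian channel of equal Fisher information \cite{LKZ,KXZ}. For binary neurons, a quadratic term of the same form as the one below appears in the small-correlation expansion of Mahuas et al.\ \cite{MMMF}.

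Is it necessary to expand the distribution of the whole population? We show that it is enough to do so for one neuron and for two, provided that the stimulus distribution is left arbitrary. The starting point is the chain rule, in a form that Reeves and Pfister used for compressed sensing \cite[Lemma 6]{RP}. Combining the chain rule with Pinsker's inequality is also familiar, from the pinning lemma \cite{Mon,RT}. Our contribution is to put these tools together into one short proof for both models, with explicit orders for the errors. From information theory we use only the textbook chain rule, the non-negativity of information and Pinsker's inequality \cite{CT}.

The main result is eq.(\ref{gauss}) for the gaussian model and eq.(\ref{tg}) for the \emph{tg} model. We also prove the two other analytical results of \cite{DT}, on large populations and on averaging across movement types.

\section*{The gaussian model}

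The stimulus $X=(\vartheta,s)$ is uniform on $[0,2\pi)\times\{1,\dots,p\}$. The rate of neuron $i$ is $\eta_i=\tilde\eta_i(X)+\sigma\xi_i$, where the $\xi_i$ are independent standard gaussians and\footnote{Eq.(2) of \cite{DT} has a minus sign before the last term. The calculations there use the plus sign, as does \cite{DP}. The other choice amounts to replacing $\alpha$ by $-\alpha$.}
\begin{equation}
\tilde\eta_i(\vartheta,s)=\varepsilon^i_s\,\eta^0\cos^{2m}\!\Big(\frac{\vartheta-\vartheta^0_i}{2}\Big)+(1-\varepsilon^i_s)\,\eta^f .
\label{tuning}
\end{equation}
Here $\eta^0>0$ and $m$ is a positive integer. The quenched variables are all independent: the $\vartheta^0_i$ are uniform, and the $\varepsilon^i_s$ have a common distribution $\varrho$ on $[0,1]$. Their average is written $\av{\cdot}$. As in \cite{DT}, we put
\[
g=\frac{\eta^0}{2\sigma},\qquad \alpha=\frac{\eta^f}{\eta^0},\qquad
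\lambda_1=\av{\varepsilon^2}-\av{\varepsilon}^2,\qquad \lambda_2=\av{\varepsilon^2}.
\]
The binomial theorem gives $\cos^{2m}(\vartheta/2)=A_1+\sum_{k=1}^m c_k\cos k\vartheta$, with mean square $A_2$, where
\[
A_1=\frac1{2^{2m}}\binom{2m}{m},\qquad c_k=\frac1{2^{2m-1}}\binom{2m}{m-k},\qquad A_2=\frac1{2^{4m}}\binom{4m}{2m}.
\]

We work with the rescaled rates $Y_i=\eta_i/\sigma$ and tuning curves $h_i=\tilde\eta_i/\sigma$. These satisfy
\[
|h_i|\le\delta,\qquad \delta=2g\max(1,|\alpha|).
\]
Information is measured in nats; dividing by $\ln2$ gives the formulas of \cite{DT} in bits. The quantity to be evaluated is
\[
I_N=\av{I(X;Y_1,\dots,Y_N)}.
\]

\section*{Evaluation of the mutual information by the chain rule}

We fix the quenched variables and allow $X$ to have any distribution $\mu$. Write $Y_{<j}=(Y_1,\dots,Y_{j-1})$. Since $Y_j$ is independent of $Y_{<j}$ given $X$, the chain rule gives
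\[
I(X;Y_j)=I(X,Y_{<j};Y_j)=I(X;Y_j\mid Y_{<j})+\sum_{i<j}I(Y_i;Y_j\mid Y_{<i}).
\]
Summing over $j$ and using the chain rule again, we obtain the exact identity
\begin{equation}
I(X;Y_1,\dots,Y_N)=\sum_j I(X;Y_j)-\sum_{i<j}I(Y_i;Y_j\mid Y_{<i}).
\label{chain}
\end{equation}
All terms are finite, being bounded by $\sum_jI(X;Y_j)$. In particular, the information of a population is at most the sum of the informations of its neurons.

\subsection*{Large $\sigma$: one neuron and two neurons}

Assume $\delta\le1$. The constants in $O(\cdot)$ will be absolute, hence independent of $N$, $\mu$, $p$, $m$ and $\varrho$. We write $O_*(t)$ for a quantity bounded in modulus by $Kt\,e^{K|y|}$, with $K$ absolute. When there are two rates, $|y|$ is replaced by $|y|+|y'|$. Such bounds can be multiplied, and they become $O(t)$ on integration against a distribution with gaussian tails.

Let $P_h$ be the distribution of a rescaled rate when its tuning curve takes the value $h$, and let $\ell_h=dP_h/dP_0$. In the gaussian model $\ell_h(y)=e^{hy-h^2/2}$. Thus, for $|h|\le1$,
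\begin{equation}
\ell_h(y)=1+hS(y)+O_*(h^2),\qquad S=O_*(1),\qquad 1/\ell_h=O_*(1),
\label{score}
\end{equation}
with $S(y)=y$. Up to eq.(\ref{single}) we use only eq.(\ref{score}) and the gaussian tails of $P_0$. We keep a symbol for the Fisher information
\[
J=\int S^2\,dP_0,
\]
which here equals $1$.

Suppose that two variables have joint density $1+w$ with respect to the product $\pi$ of their marginals. Then $\int w\,d\pi=0$, and their mutual information is
\begin{equation}
\int(1+w)\ln(1+w)\,d\pi=\frac12\int w^2\,d\pi+O\Big(\int|w|^3\,d\pi\Big).
\label{chi}
\end{equation}
Indeed, $[(1+w)\ln(1+w)-w-w^2/2]/w^3$ extends continuously to $[-1,\infty)$ and vanishes at infinity, so it is bounded.

Let a bar denote the average over $x$ with distribution $\mu$, and define the signal covariance
\[
C_{ij}(\mu)=\overline{h_ih_j}-\bar h_i\bar h_j .
\]
With respect to $P_0$, the rate $Y_i$ has density $\bar\ell_i=\overline{\ell_{h_i(x)}}$. By eq.(\ref{score}), $\bar\ell_i=1+\bar h_iS+O_*(\delta^2)$ and $1/\bar\ell_i=O_*(1)$, whence $1/\bar\ell_i=1+O_*(\delta)$. For the pair $(X,Y_i)$ the function $w$ is therefore
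\[
w_i(x,y)=\frac{\ell_{h_i(x)}(y)-\bar\ell_i(y)}{\bar\ell_i(y)}=\big(h_i(x)-\bar h_i\big)S(y)+O_*(\delta^2).
\]
For the pair $(Y_i,Y_j)$ with $i\ne j$, conditional independence gives $1+w=\overline{(1+w_i)(1+w_j)}$. Since $\bar w_i=\bar w_j=0$,
\[
w(y,y')=\overline{w_i(x,y)\,w_j(x,y')}=C_{ij}(\mu)\,S(y)S(y')+O_*(\delta^3).
\]
We insert these two expressions in eq.(\ref{chi}). The marginal of each rate is $(1+O_*(\delta))P_0$ and $|C_{ij}|\le\delta^2$, so
\begin{align}
I(X;Y_i)&=\frac J2\,C_{ii}(\mu)+O(\delta^3),\label{one}\\
I(Y_i;Y_j)&=\frac{J^2}2\,C_{ij}(\mu)^2+O(\delta^5).\label{two}
\end{align}

\subsection*{Large $\sigma$: the whole population}

Conditioning on $Y_{<i}$ affects $(X,Y_i,Y_j)$ only by replacing $\mu$ with the posterior distribution $\nu$ of the stimulus. Let $\E$ denote the average over $Y_{<i}$. As eq.(\ref{two}) is uniform in the stimulus distribution,
\begin{equation}
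I(Y_i;Y_j\mid Y_{<i})=\frac{J^2}2\,\E\,C_{ij}(\nu)^2+O(\delta^5).
\label{post}
\end{equation}

It remains to replace $\nu$ by $\mu$. Let $z(\nu)\in[-1,1]^3$ be the vector of the means of $h_i/\delta$, $h_j/\delta$ and $h_ih_j/\delta^2$ under $\nu$. Then
\[
C_{ij}(\nu)^2=\delta^4F(z(\nu)),\qquad F(z)=(z_3-z_1z_2)^2 .
\]
Pinsker's inequality states that $(\int f\,d\nu-\int f\,d\mu)^2\le2D(\nu\|\mu)$ whenever $|f|\le1$, where $D$ is the relative entropy. Together with eqs.(\ref{chain}) and (\ref{one}), it gives
\[
\E\,|z(\nu)-z(\mu)|^2\le6\,\E\,D(\nu\|\mu)=6\,I(X;Y_{<i})=O(N\delta^2).
\]
Now expand $F$ to first order around $z(\mu)$. Its second derivatives are bounded on the cube. The linear term averages to zero, because the average of the posterior is the prior. Hence
\begin{equation}
\E\,C_{ij}(\nu)^2=C_{ij}(\mu)^2+O(N\delta^6).
\label{prior}
\end{equation}

We substitute eqs.(\ref{post}) and (\ref{prior}) in eq.(\ref{chain}). For every stimulus distribution and all tuning curves bounded by $\delta\le1$, the result is
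\begin{equation}
I(X;Y_1,\dots,Y_N)=\sum_jI(X;Y_j)-\frac{J^2}2\sum_{i<j}C_{ij}(\mu)^2+O(N^2\delta^5+N^3\delta^6).
\label{general}
\end{equation}

For uniform $\mu$ and the tuning curves (\ref{tuning}), the appendix shows that $\av{C_{11}}=2g^2L$ and $\av{C_{12}^2}=2g^4Q$, with
\begin{align}
L&=2\,\frac{p-1}{p}(\alpha-A_1)^2\lambda_1+2(A_2-A_1^2)\lambda_2,\label{L}\\
Q&=8\,\frac{p-1}{p^2}(\alpha-A_1)^4\lambda_1^2+\Big[\frac{p-1}{p}(\lambda_1-\lambda_2)^2+\frac{\lambda_2^2}{p}\Big]\sum_{k=1}^mc_k^4 .\label{Q}
\end{align}
The quenched averages of eqs.(\ref{general}) and (\ref{one}) are therefore
\begin{align}
I_N&=NI_1-\frac{N(N-1)}2\,(Jg^2)^2Q+O(N^2\delta^5+N^3\delta^6),\label{main}\\
I_1&=Jg^2L+O(\delta^3).\label{single}
\end{align}

For gaussian rates the error in eq.(\ref{one}), and so in eq.(\ref{single}), is in fact $O(\delta^4)$. To see this, shift $Y_i$ so that $\bar h_i=0$; then $|h_i|\le2\delta$. Since $D(P_h\|P_0)=h^2/2$, we have $I(X;Y_i)=C_{ii}/2-\int\bar\ell_i\ln\bar\ell_i\,dP_0$. By $\ln t\le t-1$,
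\[
0\le\int\bar\ell_i\ln\bar\ell_i\,dP_0\le\int\bar\ell_i^{\,2}\,dP_0-1=\iint\big(e^{h_i(x)h_i(x')}-1\big)\,d\mu(x)\,d\mu(x')=O(\delta^4),
\]
because the linear term of the exponential integrates to zero.

Finally, $g^4Q=O(\delta^4)$ and $2N^2\delta^5\le N\delta^4+N^3\delta^6$. We have proved that in the gaussian model, for all $N$, $p$, $m$, $\varrho$ and all $\delta\le1$,
\begin{equation}
\boxed{\;I_N=Ng^2L-\tfrac12N^2g^4Q+O(N\delta^4+N^3\delta^6).\;}
\label{gauss}
\end{equation}
This is eq.(21) of \cite{DT}, and the remainder has exactly the orders neglected there. As the bound is uniform in $p$, it also justifies taking the limit of large $p$ in $L$ and $Q$.

\section*{Large populations}

Now let $\sigma$ be arbitrary. Following \cite{DT}, we restrict both $\vartheta$ and the $\vartheta_i^0$ to be uniform on a grid of $M=2\pi/\Delta\vartheta\ge2$ equally spaced angles. We assume $\lambda_1>0$, since otherwise all types give the same response. If $p=1$, it is enough that $\lambda_2>0$.

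Any two distinct stimuli $x=(\vartheta,s)$ and $x'=(\vartheta',s')$ have $h_1(x)\ne h_1(x')$ with positive quenched probability. If $s=s'$, this happens when $\vartheta_1^0=\vartheta$ and $\varepsilon^1_s>0$. If $s\ne s'$, choose $\vartheta^0_1$ so that $\cos^{2m}((\vartheta-\vartheta^0_1)/2)\ne\alpha$. Then $h_1(x)$ is a non-constant random variable, independent of $h_1(x')$. Distinct values of $h$ give distinct distributions $P_h$, so the Cauchy--Schwarz inequality gives
\[
r=\max_{x\ne x'}\av{\int\sqrt{\ell_{h_1(x)}\ell_{h_1(x')}}\,dP_0}<1 .
\]

We use the standard Bhattacharyya bound; see \cite{KS} for related estimates in population coding. Let $\Lambda_{x'}=\prod_i\ell_{h_i(x')}(Y_i)/\ell_{h_i(X)}(Y_i)$. The entropy of $X$ given the rates is the mean of
\[
\ln\Big(1+\sum_{x'\ne X}\Lambda_{x'}\Big)\le2\ln\Big(1+\sum_{x'\ne X}\sqrt{\Lambda_{x'}}\Big)\le2\sum_{x'\ne X}\sqrt{\Lambda_{x'}} .
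\]
Given $X$, the average of $\sqrt{\Lambda_{x'}}$ over the noise and the quenched variables factorizes across neurons, and is at most $r^N$. Therefore
\begin{equation}
0\le\ln(pM)-I_N\le2pM\,r^N .
\label{largeN}
\end{equation}
Thus $I_N$ tends to $\ln p+\ln(2\pi/\Delta\vartheta)$, which diverges logarithmically as $\Delta\vartheta\to0$.

\section*{Thresholded rates: the \emph{tg} model}

In the \emph{tg} model the rate is $\eta_i=\max(\tilde\eta_i(X)+\sigma\xi_i,\,0)$. The distribution $P_h$ keeps its gaussian density for $y>0$. At zero it has an atom of mass $\Phi(-h)$, where $\Phi$ is the standard gaussian distribution function. Hence
\[
\ell_h(y)=e^{hy-h^2/2}\quad(y>0),\qquad \ell_h(0)=2\Phi(-h).
\]
Eq.(\ref{score}) holds with $S(y)=y$ for $y>0$ and $S(0)=-\sqrt{2/\pi}$. Consequently
\[
J=\int_0^\infty y^2\,\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy+\frac12\cdot\frac2\pi=\frac12+\frac1\pi ,
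\]
and eqs.(\ref{main}) and (\ref{single}) apply as they stand. For all $N$, $p$, $m$, $\varrho$ and all $\delta\le1$, they give
\begin{equation}
\boxed{\;I_N=Ng'^2L-\tfrac12N^2g'^4Q+O(N\delta^3+N^3\delta^6),\qquad g'=g\sqrt{\tfrac12+\tfrac1\pi}.\;}
\label{tg}
\end{equation}
These are eqs.(45) and (46) of \cite{DT}, where terms of order $N/\sigma^k$ with $k>2$ are likewise neglected. The proof of eq.(\ref{largeN}) also applies to this model without change.

\section*{Information about the direction alone}

Averaging the response distribution across the types leaves the information
\[
I(\vartheta;Y_1,\dots,Y_N)=I(X;Y_1,\dots,Y_N)-I(s;Y_1,\dots,Y_N\mid\vartheta).
\]
For each $\vartheta$, the last term is given by eqs.(\ref{general}) and (\ref{one}), with $\mu$ uniform on the $p$ stimuli of direction $\vartheta$. Put $B=A_2-2\alpha A_1+\alpha^2$. For this $\mu$ the appendix gives
\begin{equation}
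\av{C_{11}}=4g^2\,\frac{p-1}{p}B\lambda_1,\qquad \av{C_{12}^2}=16g^4\,\frac{p-1}{p^2}B^2\lambda_1^2 .
\label{fixed}
\end{equation}
Subtracting, we find that $\av{I(\vartheta;Y_1,\dots,Y_N)}$ obeys eq.(\ref{gauss}) or eq.(\ref{tg}), according to the model, with $L$ and $Q$ replaced by
\begin{equation}
L_\vartheta=2(A_2-A_1^2)\Big(\lambda_2-\frac{p-1}{p}\lambda_1\Big),\qquad
Q_\vartheta=Q-8\,\frac{p-1}{p^2}B^2\lambda_1^2 .
\end{equation}
For the \emph{tg} model this is the averaged information found in \cite{DT}.

\section*{Discussion}

We have derived the quadratic approximation of \cite{DT} without expanding any $N$-dimensional integral. The linear term is the information of one neuron, and the quadratic term is the information shared by two. Each rate contributes one factor $J$, which explains why a single renormalization of $g$ accounts for both terms. Three remarks delimit the result.
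\begin{itemize}
\item At fixed $N$, the single-neuron errors in eqs.(\ref{gauss}) and (\ref{tg}) need not be small compared with the quadratic term. Eq.(\ref{main}) is the sharper statement. It keeps the linear term exact, and identifies the leading redundancy $NI_1-I_N$ for every $N\ge2$.
\item The expansion is informative when $N\delta^2$ is small. It gives no guarantee at the values $g^2\simeq0.7$ used in \cite{DT} to fit recorded data.
\item Eq.(\ref{general}) holds for arbitrary tuning curves bounded by $\delta$, so correlations among the quenched variables change only the averages in the appendix. Correlations in the noise would invalidate eq.(\ref{chain}) and are not covered.
\end{itemize}

\appendix
\section{Evaluation of the two coefficients}

Put $b=A_1-\alpha$ and $u_i(\vartheta)=\sum_kc_k\cos k(\vartheta-\vartheta^0_i)$, so that
\[
h_i=2g\big[\alpha+\varepsilon^i_s\,(b+u_i(\vartheta))\big].
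\]
Let $\varepsilon^i=(\varepsilon^i_1,\dots,\varepsilon^i_p)$, and let $\Pi$ be the orthogonal projection on the vectors of zero sum, which has rank $p-1$. Each $u_i$ has zero mean over $\vartheta$. For uniform $\mu$, therefore,
\[
C_{ij}=4g^2\big(b^2V_{ij}+W_{ij}U_{ij}\big),
\]
where
\[
V_{ij}=\frac{\Pi\varepsilon^i\cdot\Pi\varepsilon^j}{p},\qquad
W_{ij}=\frac{\varepsilon^i\cdot\varepsilon^j}{p},\qquad
U_{ij}=\overline{u_iu_j}=\frac12\sum_kc_k^2\cos k(\vartheta_i^0-\vartheta_j^0).
\]

The second-moment matrix of $\Pi\varepsilon^i$ is $\lambda_1\Pi$. That of $\varepsilon^i$ has $\lambda_2$ on the diagonal and $\lambda_2-\lambda_1$ elsewhere. Thus
\[
\av{V_{11}}=\frac{p-1}{p}\lambda_1,\qquad \av{W_{11}}=\lambda_2,\qquad U_{11}=A_2-A_1^2,
\]
which gives $\av{C_{11}}=2g^2L$.

Two independent vectors $v,v'$ with the same second-moment matrix $\Sigma$ satisfy $\av{(v\cdot v')^2}={\rm Tr}\,\Sigma^2$. Hence
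\[
\av{V_{12}^2}=\frac{p-1}{p^2}\lambda_1^2,\qquad
\av{W_{12}^2}=\frac{\lambda_2^2}{p}+\frac{p-1}{p}(\lambda_2-\lambda_1)^2 .
\]
The variable $U_{12}$ is independent of $(V_{12},W_{12})$, with mean zero and mean square $\frac18\sum_kc_k^4$. The cross term in $C_{12}^2$ therefore averages to zero, and $\av{C_{12}^2}=2g^4Q$.

When $\vartheta$ is held fixed, $C_{ij}=4g^2(b+u_i(\vartheta))(b+u_j(\vartheta))V_{ij}$. The factors $b+u_i(\vartheta)$ are independent of one another and of the $\varepsilon$'s. Each has mean square $b^2+A_2-A_1^2=B$, and eq.(\ref{fixed}) follows.

\end{document}
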